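# Distributed Lexicographic Min-Max Optimization: Convergence for Tame Costs and Impossibility for General Convex Costs

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a network of $m$ agents with private convex Lipschitz costs on a compact convex set in $\mathbb R^n$. The agents seek a min-max fair decision: one that minimizes the largest cost, then the second largest, and so on. We prove that, on the unit cube with $m,n\ge3$, no algorithm converges to the fair decisions for all such costs, even if it is centralized, randomized and given exact values and subgradients. More precisely, computing the $j$-th largest fair cost on the cube takes exactly $\max\{1,\min\{j-1,n-1\}\}$ nested limits with exact data, and $\max\{1,\min\{j-1,n\}\}$ with Gaussian noise. We also give a distributed stochastic subgradient algorithm for jointly connected time-varying networks with doubly stochastic weights. With probability one, it attains the two largest fair costs in the limit on every instance. It converges to a fair decision whenever the data are definable from the exponential and restricted analytic functions, and it does so at an instance-dependent polynomial rate when they are semialgebraic.

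## 1 Introduction

Min-max optimization is a standard model of fair resource allocation. Srivastava, Nedić and Stipanović [25] showed that a network can minimize its largest convex cost by local averaging and noisy subgradient steps, with iterates that converge almost surely to some optimal point. Later work has treated the oracle and communication complexity of this problem [5, 14] and nonconvex costs [17].

A minimizer of the largest cost protects only the worst-off agents, and it may be Pareto dominated. The fairness criterion used in networking is therefore lexicographic [3, 22]: among the minimizers of the largest cost one minimizes the second largest, and so on. We call the resulting decisions *fair*. It is natural to ask whether the convergence theorem of [25] holds for this criterion, with a suitably modified algorithm.

The known convergence results need additional structure. The $\alpha$-fair allocations tend to the fair one under linear capacity constraints [18], and exponential penalty paths converge under an analyticity-type hypothesis [2]. Hierarchical minimization by vanishing weights is studied in [4], and relaxed notions of fairness in [7, 11]. The closest work is that of Abernethy, Schapire and Syed [1]. They prove that minimizers of the exponential loss converge to the lexicographic optimum on *stable* sets, which include all polytopes but not all compact convex sets. They also find that the first two components converge differently from the others. Their results concern particular methods, and they leave open whether some other method always works.

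We show that none does, and we identify broad classes on which one does. All costs below are convex and Lipschitz.

* **Impossibility (Theorem 2).** Let $m,n\ge3$. For every first-order algorithm there is an instance on $[0,1]^n$ on which the expected distance to the fair set has upper limit at least $1/2$. Only one cost in the instance is not affine.
* **The exact number of limits (Theorem 3).** On the cube, the $j$-th largest fair cost requires exactly $\max\{1,\min\{j-1,n-1\}\}$ nested limits with an exact oracle. With Gaussian noise, $n-1$ is replaced by $n$. The upper bounds here concern information and make no claim about running time.
* **A convergent algorithm (Theorem 1).** Under the network assumptions of [25], with a compact constraint set and unbiased samples of bounded variance, one algorithm always attains the two largest fair costs. It converges to a fair point on all *tame* instances (Section 3.3), including some on which exponential loss minimization fails. Its rate is polynomial on semialgebraic instances, although it is given no error-bound exponent.
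* **The smoothness threshold (Corollary 1).** On the cube with $m\ge3$, $n\ge2$ and Gaussian noise, a regular Denjoy–Carleman class of costs admits a convergent algorithm if and only if the class is quasianalytic.

Several tools are borrowed. The penalty formula for a sum of largest costs, and its use in lexicographic problems, are from [21, 20]. Our inner iteration is the distributed subgradient method of [23, 25], and our selection rule is Lepski's [16]. Topological obstructions to consistent estimation go back to [15, 6], and counting nested limits is the idea behind the solvability complexity index [10].

Section 2 formulates the problem, and Section 3 presents and analyzes the algorithm. Section 4 proves the impossibility results, and Section 5 determines the number of limits. Section 6 contains an example, and Section 7 concludes.

**Notation:** The norm $\|\cdot\|$ is Euclidean, $\Pi_D$ is the projection on $D$, and $u_+=\max\{u,0\}$. We write $\mathbf 1_P$ for the indicator of a set $P$ and $\psi^{\circ \ell}$ for the $\ell$-fold composition of $\psi$. The Borel classes are as in [13]: $\Sigma^0_1$ consists of the open sets, $\Pi^0_r$ of the complements of $\Sigma^0_r$ sets, and $\Sigma^0_{r+1}$ of the countable unions of $\Pi^0_r$ sets.

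## 2 Problem Formulation

There are $m\ge2$ agents, all of whom know a nonempty compact convex set $X\subset\mathbb R^n$. Agent $i$ has a convex cost $f_i:\mathbb R^n\to\mathbb R$. We normalize the costs to be $1$-Lipschitz with $|f_i|\le1$ on $X$. The set of all such instances $f=(f_1,\dots,f_m)$ is denoted by $\mathcal F$. It is compact and metrizable under locally uniform convergence.

Let $\theta_1(x)\ge\dots\ge\theta_m(x)$ be the numbers $f_i(x)$ in decreasing order. A point of $X$ is *fair* if it minimizes $(\theta_1,\dots,\theta_m)$ lexicographically over $X$. The common value of $\theta_j$ at the fair points is denoted by $\theta_j^*$.

The functions $\theta_j$ need not be convex, but their partial sums are. Put $p=m+1$ and

$$g_j=\theta_1+\dots+\theta_j\quad(1\le j\le m),\qquad g_p(x)=\|x\|^2 .$$

Define

$$S_0=X,\qquad g_j^*=\min_{S_{j-1}}g_j,\qquad S_j=\{x\in S_{j-1}: g_j(x)=g_j^*\}\qquad(1\le j\le p).$$

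Then $S_1$ is the optimal set studied in [25], and $S_m$ is the set of fair points. The set $S_p$ consists of the fair point of least norm, which we call $x^\circ$.

## 3 Penalty Function Approach

For $1\le j\le m$ and $x\in X$ we have [21]

$$g_j(x)=\min_{\eta\in[-1,1]}\Big\{j\eta+\sum_{i=1}^m(f_i(x)-\eta)_+\Big\}.\tag{1}$$

Indeed, keeping only the $j$ largest costs shows that the expression in braces is at least $g_j(x)$, and equality holds at $\eta=\theta_j(x)$. For $j=1$ this is the penalty of [25] with unit coefficients.

Given ratios $0<\rho_1\le\dots\le\rho_p\le1$, put $w_1=1$ and $w_{j+1}=\rho_jw_j$ for $1\le j\le p$, and let

$$F_\rho=\sum_{j=1}^pw_jg_j .$$

On $D=X\times[-1,1]^m$ we assign to agent $i$ the convex function

$$G_i(x,\eta)=\sum_{j=1}^m w_j\Big(\frac{j\eta_j}{m}+(f_i(x)-\eta_j)_+\Big)+\frac{w_p}{m}\|x\|^2 .$$

By (1), $\min_\eta\sum_iG_i(x,\eta)=F_\rho(x)$.

### 3.1 Relation Between Weighted and Lexicographic Formulations

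It is not enough to make all the ratios small. A slight violation of one level may allow a much larger gain at the next, and that gain can outweigh all later levels. We measure this effect by

$$\omega(t)=\max_{1\le j\le p}\ \max\{\operatorname{dist}(x,S_j): x\in X,\ g_l(x)\le g_l^*+t\ \text{ for all } l\le j\}.$$

The function $\omega$ is nondecreasing, and compactness gives $\omega(t)\to0$ as $t\downarrow0$. Let $\Lambda$ bound both the Lipschitz constants and the oscillations of $g_1,\dots,g_p$ on $X$, and put $K=1+p\Lambda$.

**Lemma 1.** *Let $x\in X$ satisfy $F_\rho(x)\le\min_XF_\rho+w_{p+1}$.*

*(a) We have $\operatorname{dist}(x,S_2)\le\omega(K\rho_2)$.*

*(b) If $\omega(K\rho_l)\le\rho_{l+1}^{\,p}$ for $1\le l<p$, then $\|x-x^\circ\|\le\omega(K\rho_p)$.*

*Proof.* Put $e_l=g_l(x)-g_l^*$. Comparison with $x^\circ$ gives $\sum_lw_le_l\le w_{p+1}$, so

$$w_je_j\le w_{j+1}-\sum_{l\ne j}w_le_l\qquad(1\le j\le p).\tag{2}$$

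We have $e_1\ge0$, and $-w_le_l\le\Lambda w_{j+1}$ for $l>j$. Thus (2) yields $e_1\le K\rho_1$ and $e_2\le K\rho_2$, which proves (a).

For (b), we show by induction that $e_j\le K\rho_j$ for all $j$. Suppose that this holds for the indices below $j$, and let $2\le l<j$. Then

$$\operatorname{dist}(x,S_{l-1})\le\omega(K\rho_{l-1})\le\rho_l^{\,p}\le\rho_l\rho_{l+1}\cdots\rho_p .$$

Since $g_l\ge g_l^*$ on $S_{l-1}$, it follows that

$$-w_le_l\le\Lambda w_l\rho_l\cdots\rho_p=\Lambda w_{p+1}\le\Lambda w_{j+1}.$$

Now (2) gives $e_j\le K\rho_j$. Hence all the $e_j$ are at most $K\rho_p$, and (b) follows. □

### 3.2 Penalty-Based Algorithm

The agents do not know $\omega$. They therefore try several schedules of ratios and compare the results.

**A run with parameters $(\rho,N)$.** All agents start from a fixed common point of $D$. For $t=0,\dots,N-1$, agent $i$ computes

$$\tilde z_t^i=\sum_{l=1}^m W_{il}z_t^l,\qquad z_{t+1}^i=\Pi_D\big[\tilde z_t^i-N^{-1/2}d_t^i\big],\tag{3}$$

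where $W$ is the weight matrix of the current communication round.

To form the direction at $\tilde z_t^i=(x,\eta)$, the agent averages $N$ samples of $f_i(x)$ to obtain $\bar\varphi$. It sets $\chi_j=1$ if $\bar\varphi>\eta_j$, and $\chi_j=0$ otherwise. It then draws a fresh subgradient sample $\xi$ and uses

$$d_t^i=\Big(\sum_{j=1}^mw_j\chi_j\xi+\frac{2w_p}{m}x,\ \ \big(w_j(j/m-\chi_j)\big)_{j=1}^m\Big).$$

The agent's result is the average of the $x$-components of $z_0^i,\dots,z_{N-1}^i$. Each message contains $n+m$ numbers.

**Schedules.** For $t\in(0,1]$ let $\lambda(t)=1/(1+\log(1/t))$, and define

$$\psi_{2\ell-1}(t)=\min\{t^{1/\ell},\lambda(t)\},\qquad \psi_{2\ell}=\lambda^{\circ \ell}\qquad(\ell\ge1).$$

Each $\psi_q$ is nondecreasing, satisfies $t\le\psi_q(t)\le1$, and tends to zero with $t$. The family is totally ordered pointwise:

$$\psi_1\le\psi_3\le\psi_5\le\dots\le\psi_2\le\psi_4\le\cdots .$$

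**Stage $s=1,2,\dots$** Put $\delta_s=2^{-s/(4p)}$ and $R_q=\psi_q^{\circ p}(\delta_s)$. Call $q$ *active* if $q\le s$ and $R_q\le1/q$. The index $q=1$ is always active.

1. For each active $q$ in turn, the agents perform a run with $N=2^s$, $\rho_1=\delta_s$ and $\rho_{j+1}=\psi_q(\rho_j)$. Let $y_q^i$ be the result at agent $i$.
2. Agent $i$ calls an active index $q$ *consistent* if
$$\|y_q^i-y_{q'}^i\|\le2R_{q'}\quad\text{for every active }q'\text{ with }\psi_{q'}\ge\psi_q.\tag{4}$$
3. It selects the consistent index with the smallest $\psi_q$ and adopts $y_q^i$ as its estimate.

A consistent index exists, since the largest active schedule satisfies (4). We write $x_k^i$ for the most recent estimate of agent $i$ after $k$ communication rounds. By that time each agent has drawn $O(k^2)$ samples. If cost values are exact, as in [25], one value and one subgradient sample per round suffice.

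### 3.3 Assumptions

The network conditions are those of [25].

**Assumption 1** *The weight matrices $W_k$ are doubly stochastic. Their diagonal entries and their positive entries are bounded below by a positive constant. For some integer $Q$, the links of positive weight in each block of rounds $kQ,\dots,(k+1)Q-1$ form a strongly connected graph.*

By [19, Corollary 1] (see also [25, Lemma 2]), there are then $c_0>0$ and $\beta\in(0,1)$ such that

$$\big|[W_kW_{k-1}\cdots W_\tau]_{il}-1/m\big|\le c_0\beta^{k-\tau}\qquad(k\ge\tau).\tag{5}$$

**Assumption 2** *Given the entire past, a cost sample of agent $i$ at $x\in X$ has mean $f_i(x)$, and a subgradient sample has mean in $\partial f_i(x)$. Both have mean squared deviation at most $\nu^2$.*

A set or function is *definable* from a family of real functions if a first-order formula over the reals describes it using these functions, polynomials, real constants and inequalities.

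We call an instance *tame* if $X$ and the restrictions $f_i|_X$ are definable from a family with the following property: every definable function of one variable is eventually bounded by an iterate of the exponential. If every such function is eventually bounded by a power, we call the instance *polynomially tame*. We use three known facts.

* Data definable from the exponential and from analytic functions restricted to compact boxes are tame [8].
* Semialgebraic data, and more generally data definable from restricted analytic functions, are polynomially tame [9].
* Data definable from the restrictions to compact boxes of functions in one regular quasianalytic Denjoy–Carleman class are polynomially tame [24]. These classes are defined in Section 4.3.

For example, the power control costs of [25, Section 6] with linear power prices are polynomially tame on any compact box.

### 3.4 Algorithm Convergence

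**Lemma 2.** *Let Assumptions 1 and 2 hold. There is a constant $C$, independent of $\rho$, $N$ and the starting time, such that the result $y^i$ of a run satisfies*

$$\mathbb E F_\rho(y^i)-\min_XF_\rho\le CN^{-1/2}\qquad\text{for every }i.$$

*Proof.* Put $\alpha=N^{-1/2}$. Since all weights are at most one, $\mathbb E\|d_t^i\|^2$ and the Lipschitz constants of the $G_i$ on $D$ are bounded independently of $\rho$ and $N$.

We have $\|z_{t+1}^i-\tilde z_t^i\|\le\alpha\|d_t^i\|$. Unrolling (3) from the common initial point and summing the geometric series in (5), we obtain

$$\mathbb E\|\tilde z_t^l-z_t^i\|=O(\alpha)\qquad\text{for all }i,l,t.\tag{6}$$

Let $z^*$ minimize $\sum_lG_l$ over $D$. Let $G_l^\chi$ be $G_l$ with each $(f_l-\eta_j)_+$ replaced by $\chi_j(f_l-\eta_j)$. This function is convex and lies below $G_l$. At $\tilde z_t^l=(x,\eta)$ the two differ by at most $m|\bar\varphi-f_l(x)|$. Given the past and $\bar\varphi$, the mean of $d_t^l$ is a subgradient of $G_l^\chi$ at that point. Therefore

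$$\mathbb E\langle d_t^l,\tilde z_t^l-z^*\rangle\ge\mathbb E G_l(\tilde z_t^l)-G_l(z^*)-m\nu\alpha .$$

Put $V_t=\sum_l\mathbb E\|z_t^l-z^*\|^2$. Nonexpansiveness of the projection and double stochasticity give

$$V_{t+1}\le V_t-2\alpha\sum_l\big(\mathbb EG_l(\tilde z_t^l)-G_l(z^*)\big)+O(\alpha^2).$$

By (6), replacing every $\tilde z_t^l$ by $z_t^i$ costs another $O(\alpha^2)$. We sum over $t$, divide by $2\alpha N$ and apply Jensen's inequality. The claim then follows from $F_\rho(x)=\min_\eta\sum_lG_l(x,\eta)$. □

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $f\in\mathcal F$. With probability 1, the following statements hold for all agents $i$.*

*(a) $\operatorname{dist}(x_k^i,S_2)\to0$. In particular, $\theta_j(x_k^i)\to\theta_j^*$ for $j=1,2$.*

*(b) If the instance is tame, then $x_k^i\to x^\circ$.*

*(c) If the instance is polynomially tame, then $\|x_k^i-x^\circ\|=O(k^{-\kappa})$, where $\kappa>0$ depends only on the instance.*

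*Proof.* Every run in stage $s$ has $w_{p+1}\ge\delta_s^p=2^{-s/4}$. By Lemma 2 and Markov's inequality, the probability that some result $y_q^i$ of that stage violates the accuracy hypothesis of Lemma 1 is at most $Cms2^{-s/4}$. By the Borel–Cantelli lemma, almost surely no violation occurs after some stage. We work on this event.

For fixed $q$ we have $R_q\to0$ as $s\to\infty$, so every index is eventually active. Active indices also satisfy $R_q\le1/q$. Hence the largest active $R_q$ tends to zero. Since $\rho_2\le R_q$ in the run with index $q$, Lemma 1(a) proves (a).

Now let the instance be tame. The function $\omega$ is definable, and so is the positive function

$$\tau(u)=\sup\{t\in(0,1]:\omega(Kt)\le u^{-p}\},\qquad u\ge1 .$$

Thus $1/\tau(u)<E(u)$ for large $u$, where $E=\exp^{\circ \ell}$ for some $\ell$. In the polynomially tame case we may take $E(u)=u^\ell$. By monotonicity, $\omega(Kt)\le u^{-p}$ at $t=1/E(u)$. Consequently, for some $t_0>0$,

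$$\omega(Kt)\le\psi_{q^*}(t)^p\qquad(0<t\le t_0),\tag{7}$$

with $q^*=2\ell+2$ in the first case and $q^*=2\ell-1$ in the second.

Take $s$ so large that $q^*$ is active and all active $R_q$ are at most $t_0$. Inequality (7) also holds for every $\psi_q\ge\psi_{q^*}$. For each such active $q$, Lemma 1(b) gives

$$\|y_q^i-x^\circ\|\le\omega(K\rho_p)\le R_q^{\,p}\le R_q .$$

Since $R_{q^*}\le R_q$, the index $q^*$ is consistent. The selected index $\hat q$ therefore has $\psi_{\hat q}\le\psi_{q^*}$, and (4) yields

$$\|y_{\hat q}^i-x^\circ\|\le3R_{q^*}.$$

This proves (b).

In case (c), $R_{q^*}\le\delta_s^{1/\ell^p}$. If $s$ is the last stage completed at time $k$, then $k\le(s+1)2^{s+2}\le4^s$ for large $s$. Thus (c) holds with $\kappa=1/(8p\ell^p)$. □

## 4 Impossibility for General Convex Costs

We now show that no algorithm can replace $S_2$ by $S_3$ in Theorem 1(a). In Sections 4 and 5 we take $X=[0,1]^n$, and we allow centralized access to all costs at all points of $\mathbb R^n$. We consider two oracles.

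* The *exact oracle* returns $f_i(x)$ and a subgradient, chosen by an arbitrary fixed Borel rule.
* The *Gaussian oracle* adds independent centered Gaussian noise, of a fixed known positive variance, to each coordinate of that answer.

A *procedure* makes a prescribed finite number of oracle calls. Its queries and its output are Borel functions of a random seed and of the earlier answers. An *algorithm* is a sequence of procedures. For example, the $k$-th procedure may return the $k$-th iterate of one agent in a distributed method. Since exact answers allow one to simulate noise, the lower bounds for the exact oracle also cover the information model of [25].

### 4.1 Construction of the Instances

Let $\mathcal C=\{0,1\}^{\mathbb N}$ be the Cantor space. The next lemma shows that each level of lexicographic optimization can express one more quantifier.

**Lemma 3.** *For every $r\ge1$ and every $\Pi^0_r$ set $P\subset\mathcal C$, there are nonempty convex sets $Y_a\subset[0,1]^r$, $a\in\mathcal C$, such that:*

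*(a) the graph $\{(a,y):y\in Y_a\}$ is compact;*

*(b) the last coordinate of the lexicographic maximum of $Y_a$ equals $\mathbf 1_P(a)$.*

*Proof.* Finite and countable convex combinations of bounded vectors preserve lexicographic inequalities. To see this, consider the first coordinate in which some pair of compared vectors differs. In that coordinate all the differences have the same weak sign, and one is strict.

In particular, taking convex hulls does not change lexicographic maxima. By Carathéodory's theorem it also preserves (a). We may therefore ignore convexity.

For $r=1$ the set $P$ is closed. Take $Y_a=\{0,1\}$ for $a\in P$, and $Y_a=\{0\}$ otherwise.

Now let $P$ be a $\Pi^0_{r+1}$ set. Write its complement as $\bigcup_{t\ge1}P_t$ with $P_t\in\Pi^0_r$, and let $Y_a^t$ be the family associated with $P_t$. Define

$$B_a=\Big\{\sum_{t\ge1}2^{-t}y^t:\ y^t\in Y_a^t\text{ for all }t\Big\}\subset[0,1]^r .$$

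The graph of $B$ is a continuous image of a compact set. By the first paragraph, the lexicographic maximum of $B_a$ is the corresponding sum of the lexicographic maxima of the $Y_a^t$. Its last coordinate is $\sum_t2^{-t}\mathbf 1_{P_t}(a)$, which vanishes exactly when $a\in P$. Hence

$$Y_a=\{(y,0):y\in B_a\}\cup\{(y,1):y\in B_a,\ y_r=0\}$$

satisfies (a) and (b). □

We next turn these sets into costs that reveal the parameter $a$ only gradually.

**Lemma 4.** *Let $1\le r\le m-1$, with $r\le n$ for the Gaussian oracle and $r\le n-1$ for the exact oracle. Let $P\subset\mathcal C$ be a $\Pi^0_r$ set, and let a countable family of procedures with bounded real outputs be given. Then there are instances $f^a\in\mathcal F$, $a\in\mathcal C$, such that:*

*(a) every $x\in S_{r+1}$ has $x_r=\mathbf 1_P(a)$, and $\theta_j^*=-(r-1+\mathbf 1_P(a))/r$ for $r+1\le j\le m$;*

*(b) when subgradients of least norm are used, the expected output of each procedure is a continuous function of $a$.*

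*Only $f_1^a$ depends on $a$, and the other costs are affine. For the Gaussian oracle, $f_1^a$ is infinitely differentiable.*

*Proof.* Write $y=(x_1,\dots,x_r)$, and set

$$f_i(x)=-\frac{i-2+x_{i-1}}{r}\quad(2\le i\le r+1),\qquad f_i=f_{r+1}\quad(i>r+1).$$

We will take $f_1^a=h^a/(2r)$ with $h^a\ge0$. The costs are then ordered on $X$ as $f_1^a\ge f_2\ge\dots\ge f_m$. By Lemma 3, statement (a) holds provided the zero set of $h^a$ in $X$ projects onto $Y_a$ in the coordinates $y$.

Enumerate all triples $(C_t,u_t,c_t)$, $t\ge1$, with the following properties. The set $C_t\subset\mathcal C$ is a cylinder, the pair $(u_t,c_t)\in\mathbb Q^r\times\mathbb Q$ satisfies $\|u_t\|\le1$ and $|c_t|\le r$, and

$$\langle u_t,y\rangle\le c_t\qquad\text{for all }a\in C_t\text{ and }y\in Y_a .$$

If $y\in[0,1]^r\setminus Y_a$, some such rational pair separates $y$ strictly from $Y_a$. Since the graph of $Y$ is compact, the same pair works for all parameters in a cylinder around $a$. Therefore

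$$Y_a=\{y\in[0,1]^r:\langle u_t,y\rangle\le c_t\text{ whenever }a\in C_t\}.\tag{8}$$

*Gaussian oracle.* Let $b$ be a smooth compactly supported probability density whose support has least point $0$, and put $\phi(v)=\int(v-v')_+b(v')\,dv'$. The function $\phi$ is smooth, convex and $1$-Lipschitz. It vanishes for $v\le0$ and is positive for $v>0$. Define

$$h^a(x)=\sum_{t\ge1}2^{-t}\mathbf 1_{C_t}(a)\,\phi(\langle u_t,y\rangle-c_t).\tag{9}$$

Then $h^a$ is smooth, $f^a\in\mathcal F$, and (8) gives (a).

For every $x$, both $h^a(x)$ and $\nabla h^a(x)$ are continuous in $a$. Given the seed, the joint density of the finitely many answers is a product of Gaussian densities, and it is thus pointwise continuous in $a$. By Scheffé's lemma it is continuous in $L^1$. Dominated convergence over the seed gives (b).

*Exact oracle.* A single exact value of (9) could reveal infinitely many digits of $a$. We therefore use a maximum instead of a sum, and we hide the zero set in the spare coordinate $x_n$.

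For a nondyadic $\sigma\in(0,1)$, let $I_t$ be the closed dyadic interval of length $2^{-t}$ containing $\sigma$. Define

$$h^a(x)=\sup_{t\ge1}\ 2^{-t}\Big[\mathbf 1_{C_t}(a)(\langle u_t,y\rangle-c_t)_++\operatorname{dist}(x_n,I_t)\Big].\tag{10}$$

Again $f^a\in\mathcal F$. The zeros of $h^a$ in $X$ are the points with $y\in Y_a$ and $x_n=\sigma$, so (a) holds.

Suppose that $x_n\ne\sigma$. Then some term of (10) is bounded away from zero near $x$, while the $t$-th term is $O(2^{-t})$ there. Both bounds are uniform in $a$. Near $x$, the supremum therefore equals the maximum of a fixed finite number of initial terms. This finite maximum depends on only finitely many digits of $a$. As $a$, $\sigma$ and the number of terms vary, these finite maxima form a countable family $\mathcal H$.

It remains to choose $\sigma$. Take one of the procedures and a finite sequence from $\mathcal H$. Run the procedure, answering its successive calls to $f_1$ as if $h^a$ were the successive members of that sequence. The last coordinate of its next query to $f_1$, if there is one, is a random variable determined by the seed. There are countably many such variables, and each has countably many atoms. Choose a nondyadic $\sigma$ that is not one of these atoms.

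For almost every seed, induction on the calls now shows that, whatever $a$ is, no query to $f_1$ has $x_n=\sigma$. All the answers, and hence the output, are then locally constant in $a$. Dominated convergence gives (b). □

### 4.2 Nonconvergence

**Theorem 2.** *Let $m\ge3$ and $X=[0,1]^n$, with $n\ge3$ for the exact oracle and $n\ge2$ for the Gaussian oracle. For every algorithm with outputs $x^{(k)}\in X$ there is an instance in $\mathcal F$ such that*

$$\limsup_{k\to\infty}\ \mathbb E\operatorname{dist}(x^{(k)},S_3)\ge\frac12 .$$

*All costs but one are affine, and for the Gaussian oracle all are infinitely differentiable.*

*Proof.* Let $P$ be the set of sequences with infinitely many ones. It is a dense $\Pi^0_2$ set with dense complement, so by Baire's theorem it is not a $\Sigma^0_2$ set. Apply Lemma 4 with $r=2$ to the procedures that return the second coordinate of $x^{(k)}$. The functions $\mu_k(a)=\mathbb E x_2^{(k)}$ are continuous, and

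$$|\mu_k(a)-\mathbf 1_P(a)|\le\mathbb E\operatorname{dist}(x^{(k)},S_3).$$

If the conclusion failed for every $a$, we would have

$$P=\bigcup_{k_0}\ \bigcap_{k\ge k_0}\{a:\mu_k(a)\ge1/2\}.$$

The right side is a countable union of closed sets, which is a contradiction. □

The order of the costs is fixed in these instances. Theorem 2 therefore also rules out a generally convergent method for three-level hierarchical convex minimization, even when the second and third objectives are linear.

### 4.3 Smoothness Threshold

Call a sequence $1\le M_0\le M_1\le\cdots$ *regular* if $M_k/k!$ is log-convex. Its Denjoy–Carleman class consists of the smooth functions that satisfy, on each compact box, $|\partial^\gamma f|\le A^{|\gamma|+1}M_{|\gamma|}$ for some $A$ and all multi-indices $\gamma$. The class is *quasianalytic* if $\sum_kM_k/M_{k+1}=\infty$.

**Corollary 1.** *Let $m\ge3$, $n\ge2$ and $X=[0,1]^n$, and consider the Gaussian oracle. Fix a regular Denjoy–Carleman class. An algorithm whose distance to the fair set tends to zero almost surely, for all instances in $\mathcal F$ with costs in this class, exists if and only if the class is quasianalytic.*

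*Proof.* In a quasianalytic class all instances are polynomially tame [24], so Theorem 1 applies.

Otherwise there is a compactly supported probability density $b$ with $|b^{(k)}|\le A^{k+1}M_k$ for all $k$ [12, Theorem 1.3.5]. Use a translate of it in (9). Since $\phi''=b$, $\|u_t\|\le1$ and $M_k$ is nondecreasing, termwise differentiation shows that every $h^a$ belongs to the class. The proof of Theorem 2 then applies. □

## 5 The Exact Number of Limits

We say that $\theta_j^*$ is *computed in $r$ limits* if there are procedures with outputs $T_{k_1,\dots,k_r}\in[-1,1]$ such that

$$\theta_j^*=\lim_{k_r\to\infty}\cdots\lim_{k_1\to\infty}T_{k_1,\dots,k_r}\tag{11}$$

for every instance and every subgradient rule, where all the limits exist almost surely.

Continuous real functions have *Baire class* $0$, and pointwise limits of functions of class $r$ have class $r+1$. We use the Lebesgue–Hausdorff theorem: on a separable metrizable space, a real function has class $r$ if and only if it is $\Sigma^0_{r+1}$-measurable, meaning that preimages of open sets are $\Sigma^0_{r+1}$ sets [13, Theorems 24.3 and 24.10].

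### 5.1 Bounds by Rank and by Dimension

**Lemma 5.** *The function $f\mapsto\theta_j^*$ has Baire class $j-1$ on $\mathcal F$.*

*Proof.* It suffices to prove this for $g_j^*$. The function $g_1^*$ is continuous. For $j\ge2$, compactness gives

$$g_j^*=\lim_{t\to\infty}\ \min_{x\in X}\Big\{g_j(x)+t\sum_{l<j}(g_l(x)-g_l^*)_+\Big\}.$$

For fixed $t$, the minimum is a continuous function of $(f,g_1^*,\dots,g_{j-1}^*)$. By induction it has class $j-2$. □

The second bound does not depend on the number of agents. The idea is that one limit decides, at all rational points at once, which level first gives a nontrivial cut. Together, these cuts remove a dimension.

**Lemma 6.** *Let $Z$ be separable and metrizable, and let $z\mapsto f^z\in\mathcal F$ be continuous. Suppose that convex sets $L_z\subset X$ of dimension at most $d$ contain $x^\circ(f^z)$ and have a closed graph in $Z\times X$. Then $z\mapsto x^\circ(f^z)$ is $\Sigma^0_{d+1}$-measurable.*

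*Proof.* We use induction on $d$. Fix an open set $U\subset\mathbb R^n$. The set $\{z:L_z\subset U\}$ is open, because $X$ is compact. It lies in the preimage of $U$, and it contains every point of that preimage with $\dim L_z=0$. This settles $d=0$. For $d\ge1$, it leaves only the points with $\dim L_z\ge1$.

*Step 1: making the affine hull continuous.* Let $J$ be a set of $e$ coordinates, where $1\le e\le d$, and let $t\ge1$ be an integer. Let $D_{J,t}$ consist of those $z$ for which $L_z$ contains $e+1$ points whose projections on $\mathbb R^J$ span a simplex of volume at least $1/t$. By compactness, $D_{J,t}$ is closed. The union of these sets over $t$ and $|J|=e$ is $\{z:\dim L_z\ge e\}$.

The set

$$E=D_{J,t}\cap\{z:\dim L_z=e\}$$

is therefore closed if $e=d$. If $e<d$, it is a $\Pi^0_2$ set and $d\ge2$. In both cases $E$ is a $\Sigma^0_{d+1}$ set. Countably many such sets cover the points with $\dim L_z\ge1$. It thus suffices to show that $x^\circ$ is $\Sigma^0_{e+1}$-measurable on each $E$.

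For $z\in E$, let $A_z$ be the affine map from $\mathbb R^J$ onto the affine hull of $L_z$ that inverts the coordinate projection. It depends continuously on $z\in E$. Indeed, if $z_k\to z$ in $E$, then along subsequences the witnessing simplices converge to a witnessing simplex in $L_z$, and that simplex determines $A_z$.

*Step 2: removing a dimension.* Put $g_0=\operatorname{dist}(\cdot,X)$. Then $x^\circ$ minimizes $(g_0,\dots,g_p)$ lexicographically over all of $\mathbb R^n$. For $v\in\mathbb Q^J$, let $l(v,z)$ be the first $l\in\{0,\dots,p-1\}$ for which $v$ does not minimize $g_l^z\circ A_z$ over $\mathbb R^J$. If there is none, let $l(v,z)=p$. Define the convex set

$$L_z'=\big\{x\in L_z:\ g^z_{l(v,z)}(x)\le g^z_{l(v,z)}(A_zv)\ \text{ for all }v\in\mathbb Q^J\big\}.$$

For $l<l(v,z)$ we have $g_l^z(A_zv)\le g_l^z(x^\circ)$, since $x^\circ$ lies in the range of $A_z$. Lexicographic optimality forces equality at each of these levels, and then gives $g^z_{l(v,z)}(x^\circ)\le g^z_{l(v,z)}(A_zv)$. Hence $x^\circ\in L_z'$.

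Suppose that $\dim L_z'=e$. Then some $A_zv$ with rational $v$ lies in the relative interior of $L'_z$. The convex function $g^z_{l(v,z)}\circ A_z$ has a local maximum at $v$. It is therefore constant near $v$, and $v$ minimizes it. For $l(v,z)<p$ this contradicts the definition of $l(v,z)$. For $l(v,z)=p$ it contradicts strict convexity. Thus $\dim L_z'\le e-1$.

*Step 3: counting the limit.* Each set $\{z\in E: v\text{ minimizes }g_l^z\circ A_z\}$ is closed in $E$. Let $E'$ be $E$ with the finer topology in which these countably many sets are also open. The space $E'$ is separable and metrizable, since it embeds in $E\times\mathcal C$. Its open sets are $\Sigma^0_2$ sets in $E$, so its $\Sigma^0_e$ sets are $\Sigma^0_{e+1}$ sets in $E$.

On $E'$ every function $l(v,\cdot)$ is locally constant, so $L'$ has a closed graph. By the induction hypothesis, $x^\circ$ is $\Sigma^0_e$-measurable on $E'$. It is therefore $\Sigma^0_{e+1}$-measurable on $E$. □

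### 5.2 Matching Upper and Lower Bounds

**Theorem 3.** *Let $X=[0,1]^n$ and $1\le j\le m$. The least positive integer $r$ such that $\theta_j^*$ is computed in $r$ limits is*

$$\max\{1,\min\{j-1,\,n\}\}\quad\text{for the Gaussian oracle,}$$

$$\max\{1,\min\{j-1,\,n-1\}\}\quad\text{for the exact oracle.}$$

*Proof.* Let $r$ be the stated number.

*Lower bound.* We may assume $r\ge2$. Choose a $\Pi^0_r$ set $P\subset\mathcal C$ that is not a $\Sigma^0_r$ set [13, Theorem 22.4]. Suppose that $r-1$ limits suffice, and apply Lemma 4 to the procedures involved. Taking expectations in (11) and using dominated convergence, we find that $a\mapsto\theta_j^*(f^a)$ has Baire class $r-1$. By Lemma 4(a), so does $\mathbf 1_P$. Then $P$ is a $\Sigma^0_r$ set, a contradiction.

*Upper bound.* We first represent the available information as a point $z$ in a subspace $Z$ of a compact metric space.

For the Gaussian oracle, take $Z=\mathcal F$ and $L_z=X$.

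For the exact oracle, let $v$ range over the rational points of $(0,1)^n$. The $m$ answers at $v$ give a subgradient of each of $g_1,\dots,g_p$. The last of these is $2v\ne0$. Let $\zeta_v$ be the first nonzero one, normalized to unit length. The point $v$ minimizes all the earlier functions, so lexicographic optimality gives $\langle\zeta_v,x^\circ-v\rangle\le0$. Let $Z$ consist of all pairs $z=(f,(\zeta_v))$ with unit vectors satisfying these inequalities. It is a subspace of the product of $\mathcal F$ with countably many spheres. The sets

$$L_z=\{x\in X:\langle\zeta_v,x-v\rangle\le0\text{ for all }v\}$$

contain $x^\circ$ and have a closed graph. They have dimension at most $n-1$, since no rational point is interior to them.

In both cases, Lemmas 5 and 6 show that $\theta_j^*=\theta_j(x^\circ)$ has Baire class $r$ on $Z$. It is thus an $r$-fold iterated limit of continuous functions, which we may truncate to $[-1,1]$.

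In both cases, finitely many oracle calls also locate $z$ to any prescribed accuracy and confidence. They do so by estimating the costs at finitely many rational points and, for the exact oracle, by finding finitely many $\zeta_v$. So for each $t$, a procedure can choose from a finite list a ball $B_t$ of radius $1/t$ that contains $z$ with probability at least $1-2^{-t}$. Almost surely, $z\in B_t$ for all large $t$.

It remains to absorb this estimation into the innermost limit. Let $H=\lim_kH_k$ be one of the innermost limits, with each $H_k$ continuous on $Z$. Let $k(t)$ be the largest $k\le t$ for which $H_k$ has oscillation at most $1/k$ on $B_t\cap Z$. The $t$-th procedure outputs a value of $H_{k(t)}$ on that set, or zero if no such value is defined.

Continuity of each $H_k$ at $z$ gives $k(t)\to\infty$. For large $t$ the output is within $1/k(t)$ of $H_{k(t)}(z)$, so it converges to $H(z)$ almost surely. Treating all the innermost limits in this way yields (11). □

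## 6 A Semialgebraic Example

The following example, in the spirit of the unstable sets of [1], shows that Theorem 1 covers instances on which exponential loss minimization fails. Let $X=[0,1]^2$ and

$$4f_1(x)=\sqrt{x_1^2+x_2^2}-x_2,\qquad 4f_2(x)=-1-x_1,\qquad 4f_3(x)=x_2-4 .$$

Here $S_1=S_2=\{0\}\times[0,1]$, and the only fair point is $(0,0)$.

Let $J_c=\sum_i e^{4cf_i}$ and $\tau=e^{-c}$. The inequalities $e^u\ge1+u$ and $\|x\|\ge\tau x_1+\sqrt{1-\tau^2}\,x_2$ give, as $c\to\infty$ and uniformly on $X$,

$$J_c(x)\ge1+\tau-\big(\tfrac12+o(1)\big)c\tau^2x_2 .$$

On the other hand,

$$J_c(\tau,1)=1+\tau-\big(\tfrac12+o(1)\big)c\tau^2 .$$

The exact minimizers of $J_c$ therefore have $x_2\to1$, which is the worst possible outcome for the third agent. The instance is semialgebraic, so under Assumptions 1 and 2 the estimates of Section 3.2 converge to $(0,0)$ at a polynomial rate with probability 1.

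## 7 Conclusion

For general convex Lipschitz costs, a convergent method can guarantee the two largest fair costs. From dimension three on, or from dimension two under Gaussian noise, it cannot guarantee the third. Each further rank requires one more nested limit, until the bound set by the dimension is reached. For tame costs the obstruction disappears, and a penalty method with adaptively chosen weights reaches a fair decision over a time-varying network.

Two questions remain. The exponent in Theorem 1(c) can be very small, and we have not determined the best exponent for semialgebraic costs of a given degree. Our proof also uses a growth bound on definable functions, and we do not know whether one algorithm converges for the costs definable in an arbitrary o-minimal structure.
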